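# Choosing the number of normal components by quadratic risk: A threshold at $m=n^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ray and Lindsay select a model by estimating, from $n$ observations, its quadratic risk at a hypothetical sample size $m$. The choice $m=n$ gives QAIC, and $m=n/(\log n-1)$ gives QBIC. We determine which choices of $m$ recover the number of components of a normal mixture. The components have a known common covariance and unrestricted means, and are fitted by global maximum likelihood. The dimension, the normal kernel and the largest candidate order are fixed, and that order exceeds the true one. For $m\to\infty$ the criterion is consistent if and only if $m\le n^{3/4+o(1)}$. In particular QBIC is inconsistent. We also find the limiting probability of correct selection. For QAIC and QBIC it is $1/2$ when one redundant component is allowed, whatever the true mixture. It is $\binom{2r}{r}4^{-r}$ when the truth is a single normal and $r$ redundant components are allowed. By contrast, the minimal-risk-adequate rule overshoots with probability tending to zero.

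## 1. Introduction

This article concerns the choice of one model from a nested class $\mathcal M_1\subset\mathcal M_2\subset\cdots$, where $\mathcal M_k$ consists of the mixtures of at most $k$ normal densities on $\mathbb R^D$ with a known common covariance. We write $F_0$ for the true distribution and $k_0$ for the smallest $k$ with $F_0\in\mathcal M_k$. A rule $\hat k$ is consistent if $P(\hat k=k_0)\to1$.

### 1.1 Quadratic risk and the sample size $m$

A nonnegative definite kernel $K$ defines the quadratic distance (Lindsay et al., 2008)
$$d_K(F,G)=\iint K(x,y)\,d(F-G)(x)\,d(F-G)(y).$$
Ray and Lindsay (2008) measure a model by the expected distance between $F_0$ and its maximum likelihood fit to $m$ observations. They estimate this risk from the $n$ observations at hand and select the model with the smallest estimate.

A distinctive feature of their method is that $m$ is free, and lowering it raises the penalty on complexity. Using AIC in regular models as an illustration, they argue that the smallest true model is selected consistently when $m/n\to0$. Their criterion QBIC uses the value of $m$ that turns AIC into BIC.

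We ask how small $m$ has to be in the mixture problem for which the method was designed. In the setting of Section 2.1, the answer is $m\le n^{3/4+o(1)}$. The exponent does not depend on the dimension, the true mixture or the bandwidth. Thus the penalty must be inflated by a factor of about $n^{1/4}$, whereas QBIC inflates it by about $\log n$.

### 1.2 Why does the analogy with BIC fail?

#### 1.2.1 The role of the penalty

BIC is consistent for location mixtures with bounded means (Keribin, 2000). For normal mixtures it remains so without a bound on the order, with means in a ball of radius $o(\sqrt{\log n})$ (Gassiat and van Handel, 2013). Gassiat and Naulet (2026) review later work and obtain minimax error rates with a spectral estimator.

In penalized likelihood the penalty is deterministic, and the measure of fit is the one that the estimator optimizes. Quadratic risk has neither property. Its penalty depends on where the fitted components lie, and its measure of fit can get worse when a component is added. We know of no earlier theorem on its consistency for mixtures.

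#### 1.2.2 The role of remote components

Hartigan (1985) showed that the likelihood ratio for $N(0,1)$ against $(1-p)N(0,1)+pN(\mu,1)$ diverges. Bickel and Chernoff (1993) and Liu and Shao (2004) found its limit law and showed that the relevant values of $|\mu|$ extend to $(\tfrac12\log n)^{1/2}$. Shi and Drton (2024) use this localization to study the split likelihood ratio. As a tool, we prove a version of it for several components in $D$ dimensions.

Our subject is what a remote component at $\mu$ does to the estimated risk. Up to factors $n^{o(1)}$, it changes $n$ times the fitted distance by $e^{-|\mu|^2/2}$, with a random sign. It raises the trace in the penalty only by the square of this amount. Since $e^{-|\mu|^2/2}$ can be as small as $n^{-1/4}$, the trace needs a multiplier of $n^{1/4}$ to compete.

### 1.3 Description of Paper

Section 2 defines the criterion and evaluates its two terms at an overfitted model. Section 3 gives the threshold and the limiting selection probabilities. Section 4 applies them to the three rules of Ray and Lindsay, and Section 5 contains a discussion. The two propositions of Section 2 are proved in the Appendix.

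## 2. Estimated risk of an overfitted mixture

### 2.1 Models and criterion

After a linear transformation the known covariance is the identity. Let $\phi_\mu$ be the $N(\mu,I_D)$ density. The data $X_1,\dots,X_n$ are independent with density
$$f_0=\sum_{a=1}^{k_0}\pi_a\phi_{\xi_a},$$
where the $\pi_a$ are positive and the $\xi_a$ are distinct. We write $\hat F$ for the empirical distribution and $Fv=\int v\,dF$.

The following assumptions hold throughout.

- The dimension $D$ and the density $f_0$ are fixed.
- The candidates are $\mathcal M_1,\dots,\mathcal M_{k_0+r}$, with $r\ge1$ fixed.
- The fit $\hat f_k$ is a global maximizer of the likelihood over $\mathcal M_k$, with no restriction on weights or means.
- The kernel $K(x,y)$ is a fixed nonsingular centered normal density evaluated at $x-y$. We put $K_0=K(x,x)$.

Let $\mathbb K$ be the matrix with entries $K(X_i,X_j)$. The extended score space at $\hat f_k$ is spanned by the constant and the scores. Equivalently, it is spanned by the functions $\phi_\mu/\hat f_k$ and $x_i\phi_\mu/\hat f_k$, as $\mu$ runs over the fitted means. Let $\mathbb P_k$ be the orthogonal projection of $\mathbb R^n$ onto this space evaluated at the data. Ray and Lindsay's risk estimator is
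$$\hat\rho(k,m)=d_K(\hat F,\hat f_k)-\frac1{n^2}\operatorname{tr}\{(\mathbb I-\mathbb P_k)\mathbb K(\mathbb I-\mathbb P_k)\}+\frac1{nm}\operatorname{tr}(\mathbb P_k\mathbb K\mathbb P_k). \tag{1}$$
We let $\hat k_m$ be any minimizer of (1) over the candidates.

Taking $\mathbb P_k$ to be an exact projection amounts to building it from the empirical information matrix. Section A.7 shows that, for $m\le n$, the results of Sections 3 and 4 are unchanged if the expected information is used instead.

Put $d_k=d_K(\hat F,\hat f_k)$ and $t_k=n^{-1}\operatorname{tr}(\mathbb P_k\mathbb K\mathbb P_k)$. Then $0\le t_k\le K_0$, and
$$n\hat\rho(k,m)=nd_k+\Big(1+\frac nm\Big)t_k-K_0. \tag{2}$$

### 2.2 Location of the redundant components

Near $f_0$, write the elements of $\mathcal M_{k_0}$ as $f_\theta$, where $\theta$ lists the means and $k_0-1$ of the weights. Let $\theta_0$ be the true value, $s_\theta=\nabla_\theta\log f_\theta$, $s=s_{\theta_0}$ and $J=F_0(ss^T)$. Define
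$$\kappa(x)=\int K(x,y)s(y)\,dF_0(y),\qquad \zeta=J^{-1}\{\kappa-F_0\kappa-F_0(\kappa s^T)J^{-1}s\}. \tag{3}$$
Thus $J\zeta$ is the smoothed score with its projection on the extended scores removed. We check in Section A.1 that $\zeta(X_1)$ has a nonsingular covariance matrix.

**Proposition 2.1.** *For each $n$ one can define, jointly with the sample, independent vectors $W\sim N\{0,F_0(\zeta\zeta^T)\}$ and $U_1,\dots,U_r$ uniform on the unit ball of $\mathbb R^D$, with the following properties. First, $n^{1/2}\hat F\zeta=W+o_p(1)$. Second, for each $1\le j\le r$, with probability tending to one,*
$$\hat f_{k_0+j}=(1-p)f_{\tilde\theta}+\sum_{l=1}^jp_l\phi_{\mu_l},\qquad p=\sum_{l=1}^j p_l,$$
*where $|\tilde\theta-\theta_0|\le n^{-1/2+o_p(1)}$ and*
$$\mu_l=(\tfrac12\log n)^{1/2}\{U_l+o_p(1)\},\qquad p_l=n^{-1/2-|U_l|^2/4+o_p(1)}.$$
*The log likelihood ratio of $\hat f_{k_0+j}$ to $\hat f_{k_0}$ is $O_p(\log\log n)$.*

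*Proof.* See Appendix.

The same $U_1,U_2,\dots$ serve for every $j$. Each enlargement of the model keeps the earlier remote components nearly in place and adds one more.

**Example 1.** Suppose that $k_0=1$, so that $\theta$ is a single mean. The fitted mixture has mean $\bar X$, which gives
$$\tilde\theta=\bar X-\sum_lp_l(\mu_l-\tilde\theta).$$
A remote component therefore pushes the main component in the opposite direction, by about $p_l|\mu_l|$. For a bounded kernel, this displacement matters more than the mass $p_l$ itself.

### 2.3 Decomposition of the risk difference

For $u\in\mathbb R^D$, let $a(u)$ be the index that maximizes $u^T\xi_a$. Let $e(u)$ be the vector, of the same dimension as $\theta$, that has $u/|u|$ in the coordinates of $\xi_{a(u)}$ and zeros elsewhere. Both are well defined and continuous off a null set. In Example 1, $e(u)=u/|u|$.

**Proposition 2.2.** *Let $k=k_0+j$ with $1\le j\le r$, and let $U_*$ be the shortest of $U_1,\dots,U_j$. With probability tending to one,*
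$$n(d_k-d_{k_0})=\operatorname{sign}\{e(U_*)^TW\}\;n^{-|U_*|^2/4+o_p(1)}, \tag{4}$$
$$t_k-t_{k_0}=n^{-|U_*|^2/2+o_p(1)}. \tag{5}$$
*Moreover $n\,d_K(\hat f_k,\hat f_{k_0})\to0$ in probability.*

*Proof.* See Appendix.

In regular nested models the left side of (4) is of order one, and the left side of (5) tends to a positive constant. This is why $m/n\to0$ is enough there. Here both tend to zero, and the trace does so faster.

## 3. Consistency and choice of $m$

**Theorem 1.** *Under the assumptions of Section 2.1, let $m=m_n\to\infty$. Then $P(\hat k_m=k_0)\to1$ if and only if*
$$\limsup_{n\to\infty}\frac{\log m}{\log n}\le\frac34 .$$

To describe what happens above the threshold, let
$$\eta=P\{e(U_1)^TW<0\mid W\}.$$
This is the proportion of directions in which a remote component improves the fitted distance. Since $W$ is symmetric and nonsingular, $E\eta=1/2$.

**Theorem 2.** *Under the assumptions of Section 2.1, let $m\to\infty$ and $\log m/\log n\to\gamma\in[0,\infty]$. Put*
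$$q=\begin{cases}0,&\gamma\le3/4,\\ 1-\{4(1-\gamma)\}^{D/2},&3/4<\gamma<1,\\ 1,&\gamma\ge1.\end{cases}$$
*Then $P(\hat k_m<k_0)\to0$ and*
$$P(\hat k_m=k_0)\longrightarrow E\sum_{j=0}^r\binom{\eta}{j}(-q)^j. \tag{6}$$
*The limit equals $1-q/2$ if $r=1$, and is at most $1-q/2$ for every $r$.*

*Proof.* We first exclude underfitting. If $f_i\in\mathcal M_{k_0-1}$ and $d_K(F_0,f_i)\to0$, then the functions $\int K(\cdot,y)f_i(y)\,dy$ converge pointwise to $\int K(\cdot,y)f_0(y)\,dy$. Along a subsequence the weights converge, and each mean converges or tends to infinity. A positive combination of $k_0$ distinct translates of a normal density would then equal a combination of fewer translates, which is impossible. Hence for $k<k_0$ the distance $d_k$ stays above a positive constant with probability tending to one. Since $d_{k_0}\to0$ in probability, $t_k\le K_0$ and $m\to\infty$, equation (2) gives $P(\hat k_m<k_0)\to0$.

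Next let $k=k_0+j$. We have $1+n/m=n^{(1-\gamma)_++o(1)}$. Substitute (4) and (5) in (2). Outside an event of vanishing probability, $\hat\rho(k,m)\ne\hat\rho(k_0,m)$, and $\hat\rho(k,m)$ is the smaller exactly when
$$|U_*|^2>4(1-\gamma)_+\quad\text{and}\quad e(U_*)^TW<0. \tag{7}$$
So $\hat k_m=k_0$ exactly when (7) fails for all $j\le r$.

Call $i$ a record if $U_i$ is the shortest of $U_1,\dots,U_i$, and call it negative if $e(U_i)^TW<0$. Then $j$ is the first index satisfying (7) if and only if $|U_i|^2>4(1-\gamma)_+$ for all $i\le j$, and $j$ is the first negative record.

The first condition has probability $q^j$. Given this condition the lengths remain independent and identically distributed, so the record indicators are independent with means $1/i$ (Rényi, 1962). Directions are independent of lengths. Given $W$, the probability that $j$ is the first index satisfying (7) is therefore
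$$q^j\,\frac\eta j\prod_{i<j}\Big(1-\frac\eta i\Big)=-\binom\eta j(-q)^j .$$
Summing over $j$ proves (6). These terms are nonnegative, and the first has expectation $q/2$. ∎

*Proof of Theorem 1.* The preceding proof applies along any subsequence on which $\log m/\log n$ converges in $[0,\infty]$. The limit (6) equals one if and only if $q=0$, that is, if and only if $\gamma\le3/4$. ∎

In Example 1 the negative directions form a hemisphere, so $\eta=1/2$ and (6) does not involve the kernel. For $3/4\le\gamma\le1$, the limit decreases to $\{4(1-\gamma)\}^{D/4}$ as $r$ increases. A given excess of $\gamma$ over $3/4$ thus does more harm in higher dimensions.

## 4. Application: QAIC, QBIC and the minimal-risk-adequate model

### 4.1 QAIC and QBIC

Both criteria have $\gamma=1$, so both are governed by the same event (7).

**Corollary 1.** *Under the assumptions of Section 2.1, the probability that exactly one of QAIC and QBIC selects $k_0$ tends to zero. Each selects $k_0$ with limiting probability*
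$$E\prod_{i=1}^r\Big(1-\frac\eta i\Big)\le\frac12 .$$
*This equals $1/2$ if $r=1$, and $\binom{2r}{r}4^{-r}$ if $k_0=1$.*

For a single normal population and ten candidate models, the limit is $0.185$. BIC applied to the same fits overshoots with probability tending to zero, by the last statement of Proposition 2.1.

These limits do not conflict with the good performance of QBIC in Ray and Lindsay's simulations, which used $n=300$ and $n=1000$. At those sizes QBIC takes $m\approx64$ and $169$, while $n^{3/4}\approx72$ and $178$. The QBIC value of $m$ overtakes $n^{3/4}$ only near $n=1750$.

### 4.2 Adequacy and loss

Ray and Lindsay call $\mathcal M_k$ adequate if $\hat\rho(k,n)$ does not exceed the estimated risk of the empirical distribution,
$$\hat R_n=n^{-1}(K_0-n^{-2}\mathbf 1^T\mathbb K\mathbf 1).$$
Their minimal-risk-adequate rule selects the smallest adequate model. It seldom overshot in their simulations, and this behavior persists in the limit.

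**Corollary 2.** *Under the assumptions of Section 2.1:*

*(a) With probability tending to one, either $\mathcal M_{k_0}$ is the smallest adequate model or no candidate is adequate.*

*(b) For any $m\to\infty$, $n\,d_K(\hat f_{\hat k_m},\hat f_{k_0})\to0$ in probability.*

*Proof.* With probability tending to one, models with $k<k_0$ are neither adequate nor selected, as in the proof of Theorem 2. Part (b) then follows from Proposition 2.2. That proposition also gives $n\hat\rho(k,n)-n\hat\rho(k_0,n)\to0$ in probability for $k>k_0$.

Both $t_{k_0}$ and $n\hat R_n$ converge to constants. By Section A.6, $nd_{k_0}$ converges in law to the squared norm of a nonzero Gaussian element, which has a continuous distribution. Hence, with probability tending to one, the models with $k\ge k_0$ are all adequate or all inadequate. ∎

Part (b) shows that the errors of QBIC cost nothing, to first order, in quadratic loss. They matter when the number of components is itself the object of the analysis.

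## 5. Conclusion and Future Direction

For normal location mixtures fitted by unrestricted maximum likelihood, a logarithmic reduction of $m$ has no effect on the limiting probability of finding the true order. The choice $m=n^{3/4}$ restores consistency at no computational cost, and no larger power of $n$ does so.

The results concern global maximizers, a known covariance and a fixed bandwidth. We have not treated estimated covariance matrices, bandwidths that shrink with $n$, or the local maxima returned by the EM algorithm. Since the remote components lie at distance only of order $\sqrt{\log n}$, we expect convergence in (6) to be slow. Bounds at finite sample sizes are a natural next step.

## References

Bickel, P. J. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 83–96. Wiley Eastern.

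Chernozhukov, V., Chetverikov, D. and Kato, K. (2014a). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 1564–1597.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014b). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42, 1787–1818.

Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 897–906.

Gassiat, E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59, 1115–1128.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. 2, 807–810.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* 62, 49–66.

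Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 377–384.

Lindsay, B. G., Markatou, M., Ray, S., Yang, K. and Chen, S.-C. (2008). Quadratic distances on probabilities: a unified foundation. *Ann. Statist.* 36, 983–1006.

Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 61–81.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Ray, S. and Lindsay, B. G. (2008). Model selection in high dimensions: a quadratic-risk-based approach. *J. R. Statist. Soc. B* 70, 95–118. arXiv:math/0611544.

Rényi, A. (1962). Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8, 7–13.

Shi, H. and Drton, M. (2024). On universal inference in Gaussian mixture models. arXiv:2407.19361.

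van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.

## Appendix: Proofs of Propositions 2.1 and 2.2

### A.1 Notation and preliminary bounds

Put $L=\log n$, $\lambda=\log L$ and $T=(L/2)^{1/2}$. Then $n=e^{2T^2}$ and $\log T\sim\lambda/2$. We abbreviate "with probability tending to one" to *whp*. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O_p(L^{-A})$ for every $A$. The constants $c,C$ do not depend on $n$ and may change from line to line.

We write $B(x,R)$ for a ball, $\|\cdot\|$ for the norm of $L^2(F_0)$, and $\mathbb G_n=n^{1/2}(\hat F-F_0)$. For a density $f$ and a function $y\ge0$, define
$$\ell(f)=\sum_i\log\frac{f}{f_0}(X_i),\qquad h(f)=\big\|(f/f_0)^{1/2}-1\big\|,$$
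$$\Lambda(y)=\sum_i\log\{1+y(X_i)\}-nF_0y,\qquad \sigma(y)=nF_0\frac{y^2}{1+y}.$$
The inequalities $1+y+y'\le(1+y)(1+y')$, $1+y\le e^y$ and $y-\log(1+y)\ge y^2/\{2(1+y)\}$ give
$$\Lambda(y+y')\le\Lambda(y)+\Lambda(y'),\qquad Ee^{\Lambda(y)}\le1,\qquad E\Lambda(y)\le-\sigma(y)/2. \tag{8}$$

Whp the data lie in $B(0,2T+C)$. Projecting a mean onto their convex hull increases the likelihood. Hence $\hat f_k$ exists, and its means with positive weight lie in that ball. For $k\ge k_0$, whp,
$$nh^2(\hat f_k)\le L^2,\qquad \sup_{|\mu|\le3T}\hat F\big(e^{|x-\mu|^2/4}\phi_\mu/f_0\big)\le L^D. \tag{9}$$

For the first bound, round the weights and means to a grid of $n^C$ mixtures. This can be done so that each $f$ with means in $B(0,3T)$ has a neighbor $f'$ with $\ell(f')\ge\ell(f)-1$ and $|h(f')-h(f)|\le1/n$. Markov's inequality gives $P\{\ell(f')\ge-1\}\le\exp\{1/2-nh^2(f')/2\}$. Now use a union bound and $\ell(\hat f_k)\ge0$. For the second bound, take the supremum inside $\hat F$. The resulting variable has expectation $O(T^D)=o(L^D)$.

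The functions $\phi_\xi$ and $x_i\phi_\xi$, for distinct $\xi$, are linearly independent, so $J$ is nonsingular. Also, $L^1$ convergence of normal location mixtures implies weak convergence of their mixing distributions. It follows that $\mathcal M_{k_0-1}$ is at positive $L^1$ distance from $f_0$. It also follows that any $g\in\mathcal M_{k_0}$ near $f_0$ is some $f_\theta$ with $|\theta-\theta_0|\le C\int|g-f_0|$. By (9) and regular likelihood theory, $\hat f_{k_0}=f_{\hat\theta}$ with
$$n^{1/2}(\hat\theta-\theta_0)=J^{-1}\mathbb G_ns+o_p(1).$$

The entries of $\kappa$ are the parameter derivatives of a normal mixture with a larger covariance, so they too are linearly independent. Suppose that $b^T\kappa$ lies in the span of $1$ and $s$. Then $(b^T\kappa)f_0/\phi_0$ is an exponential polynomial with real exponents which decays faster than any exponential. It must vanish, so $b=0$. This shows that $F_0(\zeta\zeta^T)$ is nonsingular.

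### A.2 Separating near and remote components

**Lemma 1.** *Let $v(x)=\sum_{j=1}^Nc_je^{\mu_j^Tx}$, where $|\mu_j|\le R$ and $R\ge1$. For all $x,x'$,*
$$|v(x)|\le CR^De^{CR|x-x'|}\int_{B(x',1/R)}|v|,\qquad C=C(N,D).$$

*Proof.* By translation and scaling, take $x'=0$ and $R=1$. In each coordinate, $v$ solves a monic linear differential equation of order $N$ with constant coefficients in a fixed compact set. By compactness, the initial data of any such solution at $0$ are bounded by $C$ times its $L^1$ norm on $[-D^{-1/2},D^{-1/2}]$. Gronwall's inequality then bounds its value at $t$ by $Ce^{C|t|}$ times that norm. Apply this to the coordinates in turn. ∎

In particular, if $wf_0$ is a linear combination of at most $2k$ densities $\phi_\mu$ with $|\mu|\le R$, then
$$|w(x)|\le e^{CR(1+|x|)}\int_{B(0,1)}|w|f_0,\qquad \|w\|\le e^{CR^2}\int_{B(0,1)}|w|f_0. \tag{10}$$

**Lemma 2.** *Let $k\ge k_0$ and $R\in\{\lambda,\lambda^2,\dots,\lambda^{k+1}\}$. Suppose that $f\in\mathcal M_k$ satisfies $nh^2(f)\le L^2$, has its means in $B(0,3T)$, and has no mean with norm in $(R,\lambda R]$. Write*
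$$f=(1-p)g+\sum_lp_l\phi_{\mu_l},$$
*where the mixture $g$ has means in $B(0,R)$ and $|\mu_l|>\lambda R$. Put $y_l=p_l\phi_{\mu_l}/f_0$. Then, uniformly in $f$,*
$$\int|g-f_0|\le n^{-1/2+o(1)},\qquad \ell(f)=\ell(g)+\Lambda\Big(\sum_ly_l\Big)+\mathrm{neg},\qquad \ell(g)\le o_p(\lambda).$$

*Proof.* Write $f/f_0=1+\tau+Y$, where $Y=\sum y_l$ and $\tau=(1-p)g/f_0-1$. Put $h=h(f)$. We have
$$\int_{B(0,1)}|\tau|f_0\le2h+pe^{-\lambda^2R^2/3},\qquad \{\sigma(y_l)/n\}^{1/2}\le2\|(1+Y)^{1/2}-1\|\le2(h+\|\tau\|).$$
The Cauchy–Schwarz inequality on $B_l=B(\mu_l,1)$ gives
$$p_l^2\le Cn^{-1}\sigma(y_l)\{F_0(B_l)+p_l\}. \tag{11}$$
Together with (10), these yield $p\le C(h+\|\tau\|)\le e^{CR^2}(h+pe^{-\lambda^2R^2/3})$. Hence $p\le e^{CR^2}h$ for large $n$. Since $\int|g-f_0|\le2p+2h$, the first claim follows.

As $L\le e^R$, we also obtain $\sigma(y_l)\le e^{CR^2}$. Now return to (10) and (11), using $F_0(B_l)\le e^{-|\mu_l|^2/3}$ and $n^{-1/2}\le e^{-|\mu_l|^2/9}$. This gives
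$$|\tau(x)|\le n^{-1/2}e^{CR^2+CR|x|},\qquad p_l\le n^{-1/2}e^{CR^2-|\mu_l|^2/9}.$$
Thus $\tau=o(1)$ uniformly on the data, and there
$$\log(1+\tau+Y)=\log(1+\tau)+\log(1+Y)+O(|\tau|Y).$$
By (9), the remainders sum to at most $\sum_lL^D\exp(CR^2+CR|\mu_l|-|\mu_l|^2/9)$. This is negligible because $|\mu_l|>\lambda R$, and so is $np^2$. Since $\sum_i\log\{1+\tau(X_i)\}=\ell(g)-np+O(np^2)$, the second claim follows.

For the third claim we use normalized scores, as in Gassiat (2002). If $g\ne f_0$, write $g/f_0-1=\chi v$ with $\chi>0$ and $\|v\|=1$. The functions $v$, and their squares, belong to fixed families definable in the real exponential field. They therefore form VC-subgraph classes whose indices do not depend on $R$ (Wilkie, 1996; Laskowski, 1992).

Let $V$ be the envelope of the functions $v$. By (10), $V\le e^{CR(1+|x|)}$. Hence $\|V^2\|\le e^{CR^2}$, and $\int_{|x|>C'R}V^2f_0\le1$ for a suitable $C'$. For $|x|\le C'R$, both $\phi_0$ and $f_0$ vary by a bounded factor on $B(x,1/R)$. Lemma 1 with $x'=x$ then gives $V^2f_0\le CR^D$. Thus $1\le\|V\|\le R^C$.

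For such classes, with $H=\log(e\|V\|)$,
$$E\sup|\mathbb G_nv|\le C(H^{1/2}+n^{-1/4}\|V^2\|^{1/2}H),\qquad E\sup|\mathbb G_nv^2|\le C\|V^2\|.$$
These are Corollary 5.1 of Chernozhukov et al. (2014a) and Theorem 2.14.1 of van der Vaart and Wellner (1996). In particular $\inf\hat Fv^2\ge1/2$ whp. Since $\chi v=o(1)$ on the data,
$$\ell(g)\le n^{1/2}\chi\,\mathbb G_nv-\tfrac13n\chi^2\hat Fv^2\le\tfrac32(\mathbb G_nv)^2=O_p(\log\lambda).\qquad∎$$

### A.3 The gain from one remote component

Place cubes of side $T^{1/2}$ on a lattice with spacing $T^{1/2}+T^{1/4}$. Call a cube a *block* if all its points satisfy
$$T^{1/2}\le|\mu|\le T-T^{1/2},\qquad |\mu^T(\xi_a-\xi_{a'})|\ge T^{1/2}\quad(a\ne a').$$
Let $G$ be the union of the blocks. The set $B(0,T+T^{1/2})\setminus G$ is covered by $O(T^{D-1/4})$ unit cubes.

**Lemma 3.** *Consider $y=p\phi_\mu/f_0$ with $p>0$ and $|\mu|\le2T+T^{1/2}$. Then*
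$$\sup\Lambda(y)\le\{D+o_p(1)\}\log T,\qquad \sup_{\mu\notin G}\Lambda(y)\le\{D-\tfrac14+o_p(1)\}\log T.$$
*Whp, $\Lambda(y)\le0$ for all such $y$ with $\sigma(y)\ge L$.*

*Proof.* *Step 1: boxes.* We cover the means by boxes with center $\mu_0$ and orthogonal half-axes $w_1,\dots,w_D$. A short box has all $|w_i|=1$. A long box has
$$T+T^{1/2}\le|\mu_0|\le2T-T^{1/2},$$
one half-axis of length $T^{1/2}/12$ parallel to $\mu_0$, and the others of length one.

The whole range is covered by $O(T^D)$ short boxes. The annulus just displayed is covered by $O(T^{D-1/2})$ long boxes, and the shell outside it by $O(T^{D-1/2})$ short ones. So the means outside $G$ need only $O(T^{D-1/4})$ boxes.

Let $y_0=p\phi_{\mu_0}/f_0$, and let $\nu$ be the probability measure with density proportional to $y_0^2f_0/(1+y_0)$. We claim that, for some $x_0$,
$$\int\exp\Big\{3\sum_i|w_i^T(x-x_0)|\Big\}\,d\nu\le C. \tag{12}$$
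For a long box we claim this only when $|\log\sigma(y_0)|\le T$.

The function $y_0^2f_0/(1+y_0)$ is within constant factors of $\min(y_0,y_0^2)f_0$, and hence of
$$\min\big\{p\phi_{\mu_0},\ \min_ap^2\phi_{\mu_0}^2/\phi_{\xi_a}\big\}.$$
This is $\phi_0$ times a log-concave function. Under such a density, unit linear forms are sub-Gaussian about their means with variance factor one. This proves (12) for short boxes.

For a long box write $\mu_0=\alpha\omega$ with $|\omega|=1$. Since $\log(f_0/\phi_0)$ is Lipschitz, there is a unique $\beta$ with $y_0(\beta\omega)=1$. For $x=(\beta+u)\omega+x_\perp$ with $x_\perp\perp\omega$, the same Lipschitz property gives
$$\log\frac{\min(y_0,y_0^2)f_0(x)}{f_0(\beta\omega)}=-(\beta-\alpha)u_+-(2\alpha-\beta)u_--\frac{u^2+|x_\perp|^2}2+O(|u|+|x_\perp|).$$
If $|\beta-2T|\le T^{1/4}$, both $\beta-\alpha$ and $2\alpha-\beta$ lie between $T^{1/2}/2$ and $3T$. Integration then gives (12) with $x_0=\beta\omega$. It also gives $\log\sigma(y_0)=2T^2-\beta^2/2+O(T)$, which equals $\mp2T^{5/4}+O(T)$ at $\beta=2T\pm T^{1/4}$. Since $\sigma(y_0)$ decreases in $\beta$, the condition $|\log\sigma(y_0)|\le T$ forces $|\beta-2T|\le T^{1/4}$. This proves the claim.

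*Step 2: cells.* For each box and each $\sigma_0\in\{2^i:i\in\mathbb Z\}$, choose $y_0$ with $\sigma(y_0)=\sigma_0$. When (12) applies, define a cell by
$$y_z=y_0\exp\Big\{C_0z_0+\sum_{i=1}^Dz_iw_i^T(x-x_0)\Big\},\qquad z\in[-1,1]^{D+1}.$$
Multiplying $y$ by $e^t$ multiplies $y^2/(1+y)$ by a factor between $e^t$ and $e^{2t}$. By (12) and Jensen's inequality, $\sigma(y_z)\asymp\sigma_0$ on the cell. For a large fixed $C_0$, the cell also contains every $y$ with mean in the box and $\sigma_0\le\sigma(y)\le2\sigma_0$.

For $Q\ge2$, both $\log^Q(1+y)$ and $\{y/(1+y)\}^Q$ are at most $C_Qy^2/(1+y)$. By (12), the function $\log(1+y_z)$ and its first two $z$-derivatives therefore have $Q$th absolute moments at most $C_Q\sigma_0/n$. Likewise $|\nabla_zE\Lambda(y_z)|\le C\sigma_0$.

Let $\Gamma$ be the supremum over the cell of $|\Lambda-E\Lambda|+|\nabla_z(\Lambda-E\Lambda)|$. Rosenthal's inequality and the Sobolev embedding $W^{2,Q}\subset C^1$ give, for $Q>D+1$,
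$$E\Gamma^Q\le C_Q(\sigma_0^{Q/2}+\sigma_0). \tag{13}$$

*Step 3: summation.* Fix $0<\epsilon<1$ and take $Q$ large. By (8) and (13), a cell with $\sigma_0\ge L^\epsilon$ has $P(\sup\Lambda>0)\le C\sigma_0^{-Q/2}$. A cell with $\sigma_0\le L^{-D}$ has $P(\sup\Lambda>1)\le C\sigma_0$. Summed over these levels and the $O(T^D)$ short boxes, both bounds tend to zero. This proves the last statement of the lemma and leaves $O(\lambda)$ levels.

Consider a cover by $N\le CT^D$ boxes of either kind. By (13), whp $|\nabla_z\Lambda|\le CL^\epsilon$ on all cells at the remaining levels. On each such cell,
$$\sup_ze^{\Lambda(y_z)}\le CL^{\epsilon(D+1)}\int e^{\Lambda(y_z)}\,dz.$$
By (8), the sum of these integrals has expectation $O(N\lambda)$. So whp $\sup\Lambda\le\log N+(D+2)\epsilon\lambda$. Insert the two covers of Step 1 and let $\epsilon\downarrow0$. ∎

### A.4 Gaussian approximation on the blocks

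This step follows the univariate approach of Bickel and Chernoff (1993) and Liu and Shao (2004). The index $a=a(\mu)$ is constant on each block. For $\mu\in G$ and a polynomial $P$, put
$$\varepsilon_\mu=\pi_a^{1/2}e^{-|\mu-\xi_a|^2/2},\qquad c_\mu=2\mu-\xi_a,\qquad u_\mu=\varepsilon_\mu\frac{\phi_\mu}{f_0},\qquad u_{\mu,P}=u_\mu P(x-c_\mu).$$
Then
$$u_\mu^2f_0=\phi_{c_\mu}\cdot\pi_a\phi_{\xi_a}/f_0 .$$
The factor $\pi_a\phi_{\xi_a}/f_0$ is at most one, and it is $1-\mathrm{neg}$ on $B(c_\mu,T^{1/8})$ and on $B(\mu,T^{1/8})$. This has three consequences.

- The part of $u_{\mu,P}$ outside $B(c_\mu,T^{1/8})$ has negligible norm. Functions from different blocks therefore have negligible inner products.
- Within a block, $F_0(u_\mu u_{\mu'})=e^{-|\mu-\mu'|^2/2}+\mathrm{neg}$. For fixed $\mu$, the $u_{\mu,P}$ with $P\in\{1,x_1,\dots,x_D\}$ are orthonormal up to a negligible error.
- On $B(0,2T-T^{1/2})$, which contains both balls, $u_\mu^2\le1/f_0\le ne^{-T}$.

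**Lemma 4.** *For fixed polynomials $P,P'$, uniformly in $\mu,\mu'\in G$,*
$$(\hat F-F_0)(u_{\mu,P}u_{\mu',P'})=\mathrm{neg},\qquad n^{-1/2}\max_iu_\mu(X_i)=\mathrm{neg}.$$
*Let $Z$ be a centered Gaussian field on $G$ with covariance $e^{-|\mu-\mu'|^2/2}$ within blocks, independent between blocks and independent of $W$. The pair $(Z,W)$ can be coupled with the sample so that whp*
$$\sup_{\mu\in G}|\mathbb G_nu_\mu-Z(\mu)|+|\mathbb G_n\zeta-W|\le L^{-D-3}.$$

*Proof.* Split $u_{\mu,P}$ according to whether $x\in B(c_\mu,T^{1/8})$. The inner part contributes variance at most $T^Ce^{-T}$ to $\hat F(u_{\mu,P}u_{\mu',P'})$. The outer part contributes a negligible absolute mean, by Cauchy–Schwarz. So $E|(\hat F-F_0)(u_{\mu,P}u_{\mu',P'})|$ is uniformly negligible.

Since $\nabla_\mu u_\mu=(x-c_\mu)u_\mu$, all derivatives in $(\mu,\mu')$ have the same form. On a unit cube of $\mathbb R^d$,
$$\sup|\Psi|\le\sum_{\alpha\in\{0,1\}^d}\int|\partial^\alpha\Psi|. \tag{14}$$
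Summing (14) over $O(T^{2D})$ cubes proves the first claim. The second follows because, for every integer $Q\ge1$,
$$n^{-1}\max_iu_\mu^2(X_i)\le e^{-T}+T^{-Q/4}\hat F(u_\mu^2|x-c_\mu|^{2Q}).$$

By (14), the gradients of $\mathbb G_nu_\mu$ and $Z(\mu)$ are $O_p(T^D)$ uniformly on $G$. It is therefore enough to couple on a grid of $L^C$ points. On this grid, truncate $u_\mu$ to $B(c_\mu,T^{1/8})$, at negligible cost. Let $V$ be the centered vector of these variables together with $\zeta$, and let $N\le L^C$ be its dimension. Then $n^{-1/2}E|V|^3\le L^Ce^{-T/2}$.

Yurinskii's theorem (Pollard, 2002, Section 10.4) provides a normal vector with the covariance of $V$ that lies within $3\delta$ of $\mathbb G_nV$, except with probability
$$C\Delta(1+|\log\Delta|/N),\qquad \Delta=Nn^{-1/2}E|V|^3\delta^{-3}.$$
Take $\delta=e^{-T/12}$. Since $F_0u_\mu=\varepsilon_\mu$ and $F_0(u_\mu\zeta)=O(T\varepsilon_\mu)$, the covariance of $V$ differs negligibly from that of $(Z,W)$ on the grid. The square roots of the two covariance matrices then differ negligibly too, which completes the coupling. ∎

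Taylor expansion now gives, uniformly for $\mu_l\in G$, $0\le b_l\le L$ and at most $r$ terms,
$$\Lambda\Big(n^{-1/2}\sum_lb_lu_{\mu_l}\Big)=\sum_lb_lZ(\mu_l)-\frac12\operatorname{var}\Big\{\sum_lb_lZ(\mu_l)\Big\}+O_p(L^{-D-2}). \tag{15}$$

Let $M_1>M_2>\cdots$ be the maxima of $Z$ on the blocks. We need three facts about $Z$.

**(G1)** For fixed $l$, $M_l=\{1+o_p(1)\}(2D\log T)^{1/2}$.

The upper bound is Gaussian concentration on $O(T^D)$ unit cubes. For the lower bound, divide the blocks into $l$ nearly equal groups. Each contains at least $c_AT^D$ points at mutual distance $A$ or more. Apply Slepian's inequality and let $A\to\infty$.

**(G2)** Whp any two block maxima differ by more than $L^{-D-1}$.

The supremum $M$ of a centered Gaussian process with unit variance satisfies $\sup_xP(|M-x|\le\delta)\le4\delta(1+EM)$ (Chernozhukov et al., 2014b, Theorem 2.1). Apply this to each of the $O(T^D)$ pairs of independent maxima.

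**(G3)** Uniformly over two means in the same block, the right side of (15) with two terms is at most $\{3D/2+o_p(1)\}\log T$.

Apart from the error term, it is bounded by half the squared supremum of the standardized field $\vartheta Z(\mu)+(1-\vartheta)Z(\mu')$, $0\le\vartheta\le1$. The variance before standardization is at least $1/2$, so the standardized field is Lipschitz in mean square. Its index set is covered by $O(T^{3D/2})$ unit cubes, and Gaussian concentration gives the bound.

### A.5 Proof of Proposition 2.1

Let $k=k_0+j$. Form a competitor by mixing into $\hat f_{k_0}$ a component at the location $\mu_l'$ of $M_l$, with weight $n^{-1/2}M_l\varepsilon_{\mu_l'}$, for each $l\le j$. The resulting density $f$ has $nh^2(f)\le n\|f/f_0-1\|^2=O_p(\lambda)$. Lemma 2 with $R=\lambda$, followed by (15) and (G1), gives
$$\ell(\hat f_k)\ge\ell(\hat f_{k_0})+\frac12\sum_{l\le j}M_l^2-O_p(L^{-D-2})\ge\{jD-o_p(1)\}\log T. \tag{16}$$

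One of the $k+1$ intervals $(\lambda^i,\lambda^{i+1}]$, $1\le i\le k+1$, contains the norm of no mean of $\hat f_k$. By (9), Lemma 2 therefore applies to $\hat f_k$. Its near part $g$ has at least $k_0$ components, so at most $j$ components are remote. By Lemma 2 and (8),
$$\ell(\hat f_k)\le o_p(\lambda)+\sum_l\Lambda(y_l).$$
With Lemma 3, this shows that $0\le\ell(\hat f_k)-\ell(\hat f_{k_0})=O_p(\lambda)$.

Comparison with (16) shows that whp there are exactly $j$ remote components, that each has its mean in $G$, and that each has $\Lambda(y_l)>0$. Write $y_l=n^{-1/2}b_lu_{\mu_l}$. Since $\sigma(n^{-1/2}Lu_\mu)\sim L^2$, Lemma 3 gives $b_l\le L$. If two means shared a block, (8) and (G3) would bound $\ell(\hat f_k)$ by $\{jD-D/2+o_p(1)\}\log T$, contradicting (16). So the blocks are distinct.

Now $g\in\mathcal M_{k_0}$, and hence $\ell(g)\le\ell(\hat f_{k_0})$. Lemma 2, (15) and (16) give
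$$\sum_{l\le j}\{b_lZ(\mu_l)-b_l^2/2\}\ge\frac12\sum_{l\le j}M_l^2-O_p(L^{-D-2}).$$
The left side is at most $\frac12\sum Z(\mu_l)_+^2$. By (G1) and (G2), the means must lie in the $j$ blocks with the largest maxima. Label them in that order. The left side is then at most $\frac12\sum M_l^2-\frac12\sum(b_l-M_l)^2$, so $b_l=M_l+o_p(1)$.

The block maxima are independent, identically distributed and independent of $W$. Their ranking is thus a uniform random permutation, independent of $W$. The blocks have diameter $o(T)$ and fill all but a vanishing fraction of $B(0,T)$. The centers of the top $r$ blocks, divided by $T$, can therefore be coupled within $o_p(1)$ to independent uniform vectors $U_1,\dots,U_r$ that are independent of $W$. Finally,
$$p_l=n^{-1/2}b_l\varepsilon_{\mu_l},\qquad \varepsilon_{\mu_l}=n^{-|U_l|^2/4+o_p(1)}, \tag{17}$$
and the bound on $\tilde\theta$ follows from Lemma 2 and Section A.1. ∎

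### A.6 Proof of Proposition 2.2

Write $\hat f=\hat f_k$, $\varepsilon_l=\varepsilon_{\mu_l}$, $Y=\sum y_l$ and $e=e(U_*)$. The subscript $*$ refers to the index of $U_*$. The lengths $|U_l|$ are almost surely distinct and lie in $(0,1)$. By (17), $\varepsilon_l/\varepsilon_*$ and $p_l/p_*$ are negligible for $l\ne*$, and
$$n^{-1/2+o_p(1)}=o_p(\varepsilon_*^2). \tag{18}$$
By Lemma 4, $\hat f/f_0=1+\mathrm{neg}$ uniformly on the data, and $\hat FY^2=O_p(\lambda/n)$.

Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space of $K$, and put $\Phi F=\int K(\cdot,x)\,dF(x)$. Then $d_K(F,F')=\|\Phi F-\Phi F'\|_K^2$. The derivative of $\Phi f_\theta$ at $\theta_0$ is $\kappa$.

**The distance.** The likelihood equations for the weights show that $dH_l=(\phi_{\mu_l}/\hat f)\,d\hat F$ is a probability measure. By (9), it has negligible mass outside $B(\mu_l,T^{1/8})$.

The score for $\xi_a$ is $(x-\xi_a)\pi_a\phi_{\xi_a}/f_0$, and the scores for the weights are bounded. On $B(\mu_l,T^{1/8})$, the component $a(\mu_l)$ carries all but a negligible part of $f_0$. Also $s_{\tilde\theta}-s$ is negligible on the data. Hence
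$$\int s_{\tilde\theta}\,dH_l=|\mu_l|\{e(U_l)+o_p(1)\}. \tag{19}$$

The likelihood equation for $\tilde\theta$ is $\hat F(s_{\tilde\theta}f_{\tilde\theta}/\hat f)=0$. It follows that $\hat Fs_{\tilde\theta}=\sum_lp_l\int s_{\tilde\theta}\,dH_l$, whereas $\hat Fs_{\hat\theta}=0$. Expanding between $\hat\theta$ and $\tilde\theta$ gives
$$\tilde\theta-\hat\theta=-p_*|\mu_*|\{J^{-1}e+o_p(1)\}.$$
Since $\|\Phi\hat f-\Phi f_{\tilde\theta}\|_K=O(p)$ and $|\mu_*|\to\infty$ in probability,
$$\Delta:=\Phi\hat f-\Phi f_{\hat\theta}=-p_*|\mu_*|\{e^TJ^{-1}\kappa+o_p(1)\}.$$
By (17), $p_*|\mu_*|=o_p(n^{-1/2})$. This proves the last claim of the proposition.

Let $\Delta_0=\Phi\hat F-\Phi f_{\hat\theta}$. By the central limit theorem in Hilbert space and the expansion of $\hat\theta$, $n^{1/2}\Delta_0$ has a Gaussian limit. The reproducing property and (3) give
$$n^{1/2}J^{-1}\langle\Delta_0,\kappa\rangle_K=n^{1/2}J^{-1}\Big(\hat F\kappa-\int\kappa f_{\hat\theta}\Big)=W+o_p(1).$$
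In particular the Gaussian limit is not zero. Therefore
$$n(d_k-d_{k_0})=n\{\|\Delta\|_K^2-2\langle\Delta_0,\Delta\rangle_K\}=2b_*\varepsilon_*|\mu_*|\{e^TW+o_p(1)\}.$$
Since $e^TW$ has a continuous distribution, (17) gives (4).

**The trace.** For a function $v$, put $Av=\int K(\cdot,x)v(x)\,d\hat F(x)$, so that $\|Av\|_K\le K_0^{1/2}\hat F|v|$. For a subspace $S$ of $L^2(\hat F)$, let $t(S)$ be the sum of $\|Av\|_K^2$ over an orthonormal basis. Then $t_k$ is the value of $t$ on the extended score space. That space is spanned by the entries of
$$\mathbf v=(1,s_{\tilde\theta}^T)^Tf_{\tilde\theta}/\hat f$$
together with the functions
$$w=u_{\mu_l,P}\,f_0/\hat f,\qquad l\le j,\quad P\in\{1,x_1,\dots,x_D\}.$$

Let $S$ be the span of $\mathbf v$, and $\Pi$ the projection onto $S$. On the data, $|f_{\tilde\theta}/\hat f-1|\le C(p+Y)$. Hence $\mathbf v$ is within $n^{-1/2+o_p(1)}$ of $(1,s_{\hat\theta}^T)^T$ in $L^2(\hat F)$. The Gram matrices of both vectors tend to $\operatorname{diag}(1,J)$. By (18),
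$$t(S)-t_{k_0}=o_p(\varepsilon_*^2). \tag{20}$$

Since $w\,d\hat F=\varepsilon_lP(x-c_{\mu_l})\,dH_l$, we have $\hat F|w|\le CT\varepsilon_l$ and $|\hat F(w\mathbf v)|\le CT^2\varepsilon_l$. By Lemma 4, the functions $w$ have Gram matrix $I+o_p(1)$, and so do the residuals $w-\Pi w$. Thus whp
$$\delta:=t_k-t(S)=\{1+o_p(1)\}\sum_w\|A(w-\Pi w)\|_K^2\le CT^4\varepsilon_*^2.$$

For a lower bound, take $l=*$ and $P=1$. Then $\|Aw\|_K\le C\varepsilon_*$, while (19) gives
$$\hat F(w\mathbf v)=\varepsilon_*|\mu_*|\{(0,e^T)^T+o_p(1)\}.$$
The law of large numbers gives $A\mathbf v\to(\Phi F_0,\kappa^T)^T$. Consequently
$$A(w-\Pi w)=-\varepsilon_*|\mu_*|\{e^TJ^{-1}\kappa+o_p(1)\}.$$
The entries of $\kappa$ are linearly independent, so whp $\varepsilon_*^2\le\delta\le CT^4\varepsilon_*^2$. With (17) and (20), this proves (5). ∎

### A.7 Expected information

Choose a basis of the extended score space. Let $\hat J$ and $\tilde J$ be its Gram matrices under $\hat F$ and under $\hat f_k$, and let $\hat C$ be the Gram matrix of its image under $A$. Then $t_k=\operatorname{tr}(\hat J^{-1}\hat C)$. If $\mathbb P_k$ is built from $\tilde J$ in place of $\hat J$, the term $(1+n/m)t_k$ in (2) becomes
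$$2t_k'+(n/m-1)t_k'',\qquad t_k'=\operatorname{tr}(\tilde J^{-1}\hat C),\quad t_k''=\operatorname{tr}(\tilde J^{-1}\hat J\tilde J^{-1}\hat C).$$
For $m\le n$ this is nonnegative. For $k=k_0$, both new traces equal $t_{k_0}+O_p(n^{-1/2})$. Underfitting is therefore excluded as before.

For $k>k_0$, partition $\mathcal E=\tilde J-\hat J$ according to the basis $(\mathbf v,w)$, and put $\mathbf v_0=(1,s^T)^T$.

- The bound $|f_{\tilde\theta}^2/\hat f-f_{\tilde\theta}|\le C(pf_{\tilde\theta}+Yf_0)$ and the estimates before (20) give $|\mathcal E_{11}|\le n^{-1/2+o_p(1)}=o_p(\varepsilon_*^2)$.
- We have $\hat f/f_0=1+\mathrm{neg}$ on $B(0,2T-T^{1/2})$, and $f_0/\hat f\le2\exp\{n^{-1/3}(1+|x|)\}$ everywhere. Section A.4 then gives $\mathcal E_{22}=o_p(1)$.
- The same bounds and (9) show that each column of $\mathcal E_{12}$ is $(F_0-\hat F)(\mathbf v_0u_{\mu_l,P})+\varepsilon_l\,\mathrm{neg}$. By (14) the first term is $O_p(L^Cn^{-1/2})$, so $\mathcal E_{12}=o_p(\varepsilon_*)$.

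These orders persist in the basis $(\mathbf v,w-\Pi w)$. In that basis $\hat J$ is block diagonal with a bounded inverse, and the blocks of $\hat C$ have orders $1$, $\delta^{1/2}$ and $\delta$. Since $\delta\ge\varepsilon_*^2$, block inversion shows that $t_k'-t_k$ and $t_k''-t_k$ are $o_p(\delta)$. The difference between the penalties of $\mathcal M_k$ and $\mathcal M_{k_0}$ is therefore still $(1+n/m)\,\delta\,\{1+o_p(1)\}$, and the proofs in Sections 3 and 4 apply unchanged. ∎
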